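# Optimal Bandit Regret for Policies with Boundedly Many States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adversarial bandits in which the benchmark is the best of $k$ policies, each an $S$-state machine driven by its own rewards. For fixed $k$ and $S$, Feige, Koren and Tennenholtz [FKT17] bounded the minimax regret above by $O(T\log\log T/\log^{1/4}T)$, and for $k=S=3$ below by $\Omega(T/\log^{3/2}T)$. We close this gap: the minimax regret is $\Theta(T/\log T)$ for every fixed $k\ge2$ and $S\ge3$.

Our main result is the lower bound, which needs only two policies, three states and three actions. We construct a random environment in which the rewards received have *exactly the same law for every algorithm*, while the better policy earns $\Omega(T/\log T)$ more. A short recursive algorithm gives the matching upper bound.

**Contents.** 1. Introduction. 2. Lower Bound with Three Actions. 3. An Optimal Algorithm.

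## 1 Introduction

An online learner is usually judged against the best of several given policies. When the advice of each policy is available in every round, regret of order $\sqrt T$ is achievable even under bandit feedback [ACFS02].

Many natural policies choose their next action from the rewards they have received. A commuter, for instance, may pick tomorrow's route according to how today's trip went. A learner who departs from such a policy does not see the reward that the policy would have seen, and so no longer knows what it recommends.

Feige, Koren and Tennenholtz [FKT17] introduced this problem and showed that the regret is sublinear, but only by a power of $\log T$. The correct power was left open, even for their introductory example of a commuter with three routes. We determine it, both for that example and for all larger fixed numbers of policies and states.

### 1.1 Problem Formulation

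There is a finite set of actions. Before play begins, an adversary fixes reward functions $r_1,\dots,r_T$ from actions to $[0,1]$. In round $t$ a possibly randomized algorithm chooses an action $X_t$ and observes only $r_t(X_t)$.

A *stateful policy* consists of a finite state set, an initial state, a map from states to actions, and a map giving the next state from the current state and the reward just received. Let $V(\pi)$ be the total reward of policy $\pi$ when it is followed from round $1$. The algorithm knows a class $\Pi$ of policies, and its regret is
$$\max_{\pi\in\Pi}V(\pi)-\mathbb E\sum_{t=1}^T r_t(X_t).$$
Let $\mathcal R_T(k,S)$ be the supremum of the minimax regret over all classes of at most $k$ policies with at most $S$ states each.

**Theorem 1.1.** *There are absolute constants $c,C,T_0>0$ such that for all $k\ge2$, $S\ge3$ and $T\ge T_0$,*
$$c\,\frac{T}{\log T}\le\mathcal R_T(k,S)\le C\log(kS)\,\frac{T}{\log T}.$$

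**Remark 1.1.** The theorem determines the dependence on $T$ up to constants. We do not determine the dependence on $kS$, or treat the case $S=2$.

### 1.2 Further Notation

The letters $c,C$ denote positive absolute constants that may change between occurrences. Numbered constants stay fixed. We write $\mathrm i=\sqrt{-1}$ and $\mathbf 1=(1,1)^\top$, and $e_j$ is a standard basis vector. Rows and columns of $2\times2$ matrices are indexed by $\sigma,\sigma'\in\{+1,-1\}$, and matrix products run from left to right in increasing time. For a function $\rho$ on $\mathbb R/2\pi\mathbb Z$ we set $\hat\rho(m)=\int\rho(\xi)e^{\mathrm im\xi}\,d\xi$.

### 1.3 Related Work

The closest work is [FKT17]. It proves the upper bound $O(\sqrt{kS}\,T\log\log T/\log^{1/4}T)$, and the lower bound $\Omega(T/\log^{3/2}T)$ for the three-route example. To our knowledge these are the best published bounds.

We borrow three devices from earlier work. From [FKT17] we take the idea of relabeling the actions at random in each round and encoding the next label in the reward. Like that paper, we hide a small advantage under a random walk indexed by a binary tree, an idea due to Dekel, Ding, Koren and Peres [DDKP14]. Our upper bound uses the fact that a bounded sequence cannot fluctuate much at every scale. This underlies the local repetition lemma of [FKT17] and the prediction method of Drucker [Dru13].

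The lower bound of [FKT17] uses two reward sequences with a constant offset. In ours, the offset and the probability of landing on the better sequence both vary with time. They are correlated with the random walk so that their observable effects cancel exactly.

Finite-state benchmarks under full information were studied in [FMG92]. Work on policy regret [ADT12, Aro26] and on bandits with unobserved Markovian states [HBAV26] places the memory in the environment. Here the environment is oblivious and the memory belongs to the benchmark.

### 1.4 Detailed Overview of Main Results

#### An Undetectable Advantage with Three Actions

In the commuting example of [FKT17], both states and actions are $1,2,3$, and state $j$ plays action $j$. After reward $r$, the next state is
$$1\ \text{ if } |r-\tfrac12|\le\tfrac16,\qquad 2\ \text{ if } |r-\tfrac12|>\tfrac13,\qquad 3\ \text{ otherwise.}$$
Let $\pi_j$ be the policy that starts in state $j$.

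**Theorem 1.2.** *For all sufficiently large $T$ there is a distribution over reward functions $r_1,\dots,r_T$ on three actions with the following properties.*

1. *The sequence $(r_t(X_t))_{t\le T}$ has the same law for every algorithm, and each term has mean $1/2$.*
2. *$\mathbb E\max\{V(\pi_1),V(\pi_2)\}\ge T/2+cT/\log T$.*

Here is the idea. The environment contains two persistent tracks, and the third action copies one of them. The bias of this copy controls where the algorithm lands when it deviates.

After a Fourier transform, the probability of an observation sequence becomes a product of $2\times2$ matrices with one frequency per round. This product would telescope, whatever the algorithm did, if the bias could be a sinusoid evaluated at the sum of the earlier frequencies. A real bias cannot depend on a frequency. However, the Fourier transform of its joint law with the underlying random walk can.

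We therefore replace a shift of the sinusoid by $u$ with a shift by $\pm h$, taken with weights $(1\pm u/h)/2$. Only ten moments of this step matter, and rare jumps repair all ten exactly. Each repair enlarges the sinusoid by $O(h^2)$, so a tree of depth $J\approx\log_2T$ permits $h\asymp J^{-1/2}$. The random walk uses frequencies up to order $\sqrt J$, and an advantage $\varepsilon$ per round requires $\varepsilon\sqrt J\lesssim h$. This gives $\varepsilon\asymp1/J$.

#### Optimal Algorithm for Every Fixed Class

**Theorem 1.3.** *For every class of at most $k$ policies with at most $S$ states and every $T\ge2$, there is an algorithm with regret at most $C\log(2kS)\,T/\log T$.*

The algorithm runs itself on the first half of a window. It then either continues on its current trajectory or starts afresh, with a slight preference for continuing if its rewards have been rising. Theorems 1.2 and 1.3 together imply Theorem 1.1.

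## 2 Lower Bound with Three Actions

We prove Theorem 1.2, beginning with a reduction to products of matrices.

### 2.1 Two Tracks and a Spare Action

A *scenario* is a sequence $(x_t,q_t(+1),q_t(-1))_{t\le T}$ of real numbers with $|x_t|\le1/3$ and $|q_t(\sigma)|\le1$. Given a scenario, draw the following independently:

- uniform bijections $L_1,\dots,L_{T+1}:\{+1,-1,0\}\to\{1,2,3\}$;
- signs $D_t\in\{\pm1\}$ with mean $3x_t$;
- signs $Y_t(\sigma)\in\{\pm1\}$ with mean $q_t(\sigma)$.

With $(w_1,w_2,w_3)=(\frac16,\frac12,\frac13)$, define the rewards by
$$r_t(L_t(\sigma))=\tfrac12+Y_t(\sigma)\,w_{L_{t+1}(\sigma)}\quad(\sigma=\pm1),\qquad r_t(L_t(0))=r_t(L_t(D_t)).\tag{2.1}$$
A reward $\frac12\pm w_j$ sends a commuting policy to state $j$. Hence the policy starting at $L_1(\sigma)$ plays $L_t(\sigma)$ in every round. We call this sequence of actions *track $\sigma$*.

The track $\sigma_t$ of the algorithm is $\sigma$ if $X_t=L_t(\sigma)$, and $D_t$ if $X_t=L_t(0)$. Observing the reward is equivalent to observing the pair
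$$(z_t,\ell_t)=\big(Y_t(\sigma_t),L_{t+1}(\sigma_t)\big).$$
Let $P(x)$ be the matrix whose rows both equal $(\frac{1+x}2,\frac{1-x}2)$.

**Lemma 2.1.** *Fix a deterministic algorithm and a sequence $(z_t,\ell_t)_{t\le T}$. Set $\theta_1=0$. For $t\ge2$, set $\theta_t=1$ if the algorithm plays $\ell_{t-1}$ after seeing the first $t-1$ pairs, and $\theta_t=-\frac12$ otherwise. Given the scenario, the probability of observing this sequence is*
$$3^{-T}\,(\tfrac12,\tfrac12)\prod_{t=1}^T\left[\big(\theta_tI+(1-\theta_t)P(x_t)\big)\operatorname{diag}_\sigma\Big(\frac{1+z_tq_t(\sigma)}2\Big)\right]\mathbf 1.\tag{2.2}$$

*Proof.* The role $L_1^{-1}(X_1)$ is uniform, so $\sigma_1$ has mean $x_1$.

For $t\ge2$, the bijection $L_t$ is independent of $(\sigma_1,z_1,\ell_1,\dots,\sigma_{t-1},z_{t-1})$. Thus $\ell_{t-1}$ is conditionally uniform, which accounts for the factor $3^{-T}$. Playing $\ell_{t-1}$ keeps the track unchanged. Given also $\ell_{t-1}$, each other action has role $-\sigma_{t-1}$ or $0$ with equal probability. Playing it keeps the track with probability $(1+3\sigma_{t-1}x_t)/4$, so its transition matrix is $\frac32P(x_t)-\frac12I$.

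Finally, given the past and $\sigma_t$, the observed sign has mean $q_t(\sigma_t)$. Summing over all sequences of tracks gives (2.2). ∎

We will construct a random scenario for which the expectation of (2.2) does not depend on $(\theta_t)$.

### 2.2 A Telescoping Family of Matrices

A *curve* is a function
$$\omega(\tau)=c_0+c_1\cos\tau+c_2\sin\tau,\qquad \tau\in\mathbb C,$$
with complex coefficients. Its norm $\|\omega\|$ is the Euclidean norm of $(c_0,c_1,c_2)$. Let $\Omega_r$ be the set of curves with real coefficients and norm at most $r$. The shift $\omega^u=\omega(u+\cdot)$ is again a curve, and real shifts preserve $\Omega_r$. We identify numbers with constant curves and write $\mathrm{ev}_s(\omega)=\omega(s)$.

For $s\in\mathbb C$, a linear functional $\Lambda$ on curves, and a curve with $\omega(0)\ne\pm1$, define
$$K_{s,\Lambda}(\omega)_{\sigma\sigma'}=\frac{1+\sigma'\omega(s)}2\left(1+\frac{\Lambda(\sigma'-\omega)}{\sigma+\omega(0)}\right),\qquad \chi_\sigma(\omega,s)=\frac{1+\sigma\omega(s)}{1+\sigma\omega(0)}.$$
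Direct substitution gives $K_{s,\mathrm{ev}_0}=\operatorname{diag}_\sigma\chi_\sigma$ and $K_{s,0}=P(\omega(0))\operatorname{diag}_\sigma\chi_\sigma$. Since $K$ is affine in $\Lambda$,
$$K_{s,\theta\,\mathrm{ev}_0}(\omega)=\big(\theta I+(1-\theta)P(\omega(0))\big)\operatorname{diag}_\sigma\chi_\sigma(\omega,s).\tag{2.3}$$
Moreover, if $\omega(0)=0$, then averaging over $\sigma$ removes the term containing $\Lambda$. Therefore
$$(\tfrac12,\tfrac12)\,K_{s,\Lambda}(\omega)\,\mathbf 1=1\qquad\text{whenever }\omega(0)=0.\tag{2.4}$$

**Lemma 2.2.** *If $\omega(0),\omega(u)\ne\pm1$, then*
$$K_{u,\Lambda}(\omega)\,K_{s,\Lambda'}(\omega^u)=K_{u+s,\Lambda''}(\omega),$$
*where $\Lambda''$ is the linear functional $\Lambda''(\omega)=\Lambda(\omega)+\Lambda(1)\big(\Lambda'(\omega^u)-\omega(u)\big)$. If $\Lambda=\Lambda'=\mathrm{ev}_0$, then $\Lambda''=\mathrm{ev}_0$.*

*Proof.* Fix $\sigma,\sigma''$ and put $y=\omega(u)$ and $G=\Lambda'(\sigma''-\omega^u)$. Because $(1+\sigma'y)/(\sigma'+y)=\sigma'$, the $(\sigma,\sigma'')$ entry of the product is
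$$\frac{1+\sigma''\omega(u+s)}2\sum_{\sigma'}\frac{1+\sigma'(y+G)}2\left(1+\frac{\sigma'\Lambda(1)-\Lambda(\omega)}{\sigma+\omega(0)}\right).$$
The sum equals
$$1+\frac{\Lambda(1)(y+G)-\Lambda(\omega)}{\sigma+\omega(0)},$$
and this numerator is $\Lambda''(\sigma''-\omega)$. The last assertion is immediate. ∎

We next identify the functions of $\omega$ on which these matrices depend. Set
$$x=\omega(0),\qquad y=\omega(s),\qquad g=\frac{y-x}{s(1-x^2)},\qquad f=\frac{\omega''(0)}{1-x^2},$$
where $g=\omega'(0)/(1-x^2)$ at $s=0$. Define two vectors in $\mathbb C^{10}$:
$$F(\omega,s)=\big(1,\ y,\ g,\ f,\ xg,\ xf,\ xyg,\ xyf,\ (1-x^2)gf,\ (1-x^2)g^2\big),$$
$$R(\omega,s)=\frac{1-y^2}{1-x^2}\,(sx\,e_7+e_{10}).$$
Both are holomorphic on a neighborhood of $\{\|\omega\|\le\frac14,\ |s|\le1\}$.

Randomizing a curve while preserving the first nine coordinates of $F$ will force the last one to grow. The next lemma shows that a change in the direction $R$ is harmless.

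**Lemma 2.3.** *Fix $|s|\le1$, a number $\lambda$ and a functional $\Lambda$. There is a functional $\Lambda'$, depending only on these, with the following property. For all finite families of weights $\mu_a\in\mathbb C$ and curves $\zeta_a,\omega$ of norm at most $\frac14$,*
$$\sum_a\mu_aF(\zeta_a,s)=F(\omega,s)+\lambda R(\omega,s)\quad\Longrightarrow\quad\sum_a\mu_aK_{s,\Lambda}(\zeta_a)=K_{s,\Lambda'}(\omega).$$
*If $\Lambda=\mathrm{ev}_0$, then $\Lambda'=\mathrm{ev}_0$.*

*Proof.* Since $(\sin s)/s\neq0$, the functionals $\mathrm{ev}_0$, $(\mathrm{ev}_s-\mathrm{ev}_0)/s$ and $\omega\mapsto\omega''(0)$ form a basis. (At $s=0$ the second is $\omega\mapsto\omega'(0)$.) Let $\alpha,\beta,\gamma$ be the coordinates of $\Lambda$ in this basis. Using $(\sigma+x)(\sigma-x)=1-x^2$, we find
$$K_{s,\Lambda}(\omega)_{\sigma\sigma'}=(1-\alpha)\frac{1+\sigma'y}2+\alpha1_{\sigma=\sigma'}\big(1+s(\sigma-x)g\big)-\frac{(1+\sigma'y)(\sigma-x)}2(\beta g+\gamma f).$$
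Now substitute
$$yg=xg+s(1-x^2)g^2,\qquad yf=xf+s(1-x^2)gf.$$
This writes the entry as a linear form in $F(\omega,s)$ whose coefficients do not depend on $\omega$. Its seventh coefficient is $\beta\sigma'/2$ and its tenth is $-\beta s\sigma\sigma'/2$. The value of the form at $\lambda R(\omega,s)$ is therefore
$$-\beta\lambda s\,\frac{\sigma'(\sigma-x)(1-y^2)}{2(1-x^2)}=-\beta\lambda s\cdot\frac{1+\sigma'y}2\cdot\frac{\sigma'-y}{\sigma+x}.$$
So we may take $\Lambda'=\Lambda-\beta\lambda s\,\mathrm{ev}_s$. ∎

### 2.3 Preliminary Lemmas on Moment Matching

Write $F_0=F(\cdot,0)$. At $s=0$, the map $\omega\mapsto(x,g,f)$ is a smooth change of coordinates on the real curves with $|x|<1$, and it fixes the origin. In these coordinates,
$$F_0=\big(1,\ x,\ g,\ f,\ xg,\ xf,\ x^2g,\ x^2f,\ (1-x^2)gf,\ (1-x^2)g^2\big).$$
These polynomials are linearly independent on every open set. We can therefore fix a set $\mathcal Z\subset\Omega_{1/10}$ of ten curves whose images under $F_0$ form a basis of $\mathbb R^{10}$.

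Given $\omega$, a finitely supported nonnegative measure $\nu$ and a real curve $\psi$, define for smooth functions $\Phi$
$$\mathcal L_{\nu,\psi}\Phi=\int\big(\Phi(\zeta)-\Phi(\omega)\big)\,d\nu(\zeta)+\partial_\psi\Phi(\omega).$$
Here $\partial_\psi$ is the directional derivative. One can think of $\nu$ as a jump rate and $\psi$ as a drift. We write $|\nu|$ for the total mass.

**Lemma 2.4.** *There are absolute constants $C_0,\lambda_0>0$ such that the following holds. For every $r\in[\frac1{10},\frac15]$ and $\omega\in\Omega_r$, there are $\nu$ supported in $\Omega_r$ and $\psi$ with*
$$|\nu|+\|\psi\|\le C_0,\qquad \nu(\{\zeta\})\ge1\ \text{ for all }\zeta\in\mathcal Z,\qquad \mathcal L_{\nu,\psi}F_0=\lambda_0e_{10}.$$

*Proof.* Let $(x_*,g_*,f_*)$ be the coordinates of $\omega$, and let $H$ consist of entries $2$ through $9$ of $F_0$.

*Step 1: the vectors $\mathcal L_{\nu,\psi}H$ fill $\mathbb R^8$.* They form a convex cone. If it is proper, it lies in a closed half-space. Then some nonzero linear combination $\Phi$ of the entries of $H$ has zero gradient at $\omega$ and attains its maximum over $\Omega_r$ there.

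At least an open half-space of directions from $\omega$ enters the ball $\Omega_r$. So the Hessian of $\Phi$ at $\omega$ is negative semidefinite. At a critical point, this property does not depend on the coordinates. Write
$$\Phi=\alpha x+g\,p_1(x)+f\,p_2(x)+\beta(1-x^2)gf,\qquad \deg p_1,\deg p_2\le2.$$
Since $\Phi_{gg}=\Phi_{ff}=0$, semidefiniteness forces $\Phi_{gf}=\Phi_{gx}=\Phi_{fx}=0$ at $\omega$. The first of these equations gives $\beta=0$. The other two, together with $\Phi_g=\Phi_f=0$, show that $p_1$ and $p_2$ vanish to second order at $x_*$. Then $\Phi_x=0$ gives $\alpha=0$. Hence
$$\Phi=(x-x_*)^2(\gamma_1g+\gamma_2f),\qquad(\gamma_1,\gamma_2)\ne0.$$
This function vanishes at $\omega$ but takes positive values arbitrarily near the origin, a contradiction.

*Step 2: uniformity.* Fix $(r,\omega)$ and represent each of the sixteen vectors $\pm e_j\in\mathbb R^8$ as in Step 1. For nearby $(r',\omega')$, keep the same masses and drifts and multiply the atoms by $r'/r$. The resulting vectors stay within $\frac1{10}$ of $\pm e_j$. Their convex hull then contains the centered ball of radius $8^{-1/2}-\frac1{10}$, as one sees from its support function.

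The set of pairs $(r,\omega)$ is compact. So every $v\in\mathbb R^8$ can be written as $\mathcal L_{\nu,\psi}H$ with $|\nu|+\|\psi\|\le C\|v\|$. Apply this to $v=-\sum_{\zeta\in\mathcal Z}(H(\zeta)-H(\omega))$, and add a unit mass at each point of $\mathcal Z$. We obtain a uniformly bounded pair $(\nu,\psi)$ with $\mathcal L_{\nu,\psi}F_0=\lambda_*e_{10}$, for some bounded $\lambda_*=\lambda_*(r,\omega)$.

*Step 3: the last coordinate.* Consider
$$\begin{aligned}\Psi&=(1-x^2)(g-g_*)^2+g_*^2(x-x_*)^2\\&=(1-x^2)g^2-2g_*(g-x^2g)+g_*^2(1-2x_*x+x_*^2).\end{aligned}$$
The first line shows that $\Psi\ge0$, and that $\Psi$ and its gradient vanish at $\omega$. The second shows that $\Psi$ is a linear form in $F_0$ with tenth coefficient $1$.Since $F_0(\mathcal Z)$ is a basis, such a form cannot be small at every point of $\mathcal Z$. Hence
$$\lambda_*=\mathcal L_{\nu,\psi}\Psi=\int\Psi\,d\nu\ge\sum_{\zeta\in\mathcal Z}\Psi(\zeta)\ge c.$$
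Let $\lambda_0$ be an upper bound on $\lambda_*$. Multiplying $(\nu,\psi)$ by $\lambda_0/\lambda_*\in[1,\lambda_0/c]$ finishes the proof. ∎

We can now imitate a complex shift using real curves. It is important that $\lambda$ below does not depend on $\omega$.

**Lemma 2.5.** *There are absolute constants $C_1,h_0>0$ such that for each $0<h\le h_0$ there is $\lambda=\lambda(h)$ with the following property. For every $r\in[\frac1{10},\frac15]$ and $\omega\in\Omega_r$, there are finitely many curves $\zeta_a\in\Omega_{r+C_1h^2}$ and functions $\mu_a(u,s)$ such that, for all complex $|u|,|s|\le h/2$,*
$$\sum_a\mu_a(u,s)F(\zeta_a,s)=F(\omega^u,s)+\lambda R(\omega^u,s).\tag{2.5}$$
*Each $\mu_a$ is holomorphic near this bidisc and real at real arguments. It satisfies $\mu_a(0,0)>0$ and $|\mu_a(u,s)|\le3\mu_a(0,0)$ on the bidisc.*

*Proof.* Take $\nu,\psi$ from Lemma 2.4. Let $\kappa=Bh^2$ and $\lambda=\kappa\lambda_0$, where the constant $B$ is chosen below. We take $h_0\le1/B$ sufficiently small, so that $\kappa\le h$ and $\kappa h\le h^2$. All implicit constants in this proof are independent of $B$.

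As a first approximation, use the two curves $\omega^{\pm h}+\kappa\psi$ with weights
$$\frac{1-\kappa|\nu|}2\Big(1\pm\frac uh\Big),$$
together with the atoms of $\nu$, weighted by $\kappa\nu$. All these curves lie in $\Omega_{r+C_0\kappa}$. Taylor expansion gives
$$\sum_\pm\frac12\Big(1\pm\frac uh\Big)F(\omega^{\pm h},s)=F(\omega^u,s)+O(h^2),$$
$$F(\omega^{\pm h}+\kappa\psi,s)=F(\omega^{\pm h},s)+\kappa\,\partial_\psi F_0(\omega)+O(\kappa h).$$
In any term with a factor $\kappa$, setting $u=s=0$ costs $O(\kappa h)$. The weighted sum of $F(\cdot,s)$ is therefore
$$F(\omega^u,s)+\kappa\,\mathcal L_{\nu,\psi}F_0+O(h^2)=F(\omega^u,s)+\lambda e_{10}+O(h^2).$$
Since $R(\omega^u,s)=e_{10}+O(h)$, this exceeds the right side of (2.5) by a holomorphic error $E(u,s)=O(h^2)$.

For small $s$, the matrix with columns $F(\zeta,s)$, $\zeta\in\mathcal Z$, has a bounded holomorphic inverse. So we can write
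$$E(u,s)=\sum_{\zeta\in\mathcal Z}E_\zeta(u,s)F(\zeta,s),\qquad |E_\zeta|\le C'h^2,$$
where each $E_\zeta$ is holomorphic and real at real arguments, and $C'$ does not depend on $B$.

Subtract $E_\zeta$ from the weight of each $\zeta\in\mathcal Z$. Then (2.5) holds exactly. With $B=2C'$, each correction is at most half the original weight $\kappa\nu(\{\zeta\})$, and the bounds on $\mu_a$ follow. ∎

To turn these weights into probabilities, we use a strictly positive variant of the classical Jackson kernel.

**Lemma 2.6.** *There is an absolute constant $C_2\ge1$ such that for each $n\ge1$ there is an even probability density $\rho$ on $\mathbb R/2\pi\mathbb Z$ with*
$$\hat\rho(m)=0\ \text{ for }|m|>4n,\qquad \hat\rho(1)\ge1-\frac{C_2}{n^2},\qquad|\rho^{(j)}|\le(C_2n)^j\rho\ \text{ for all }j\ge0.$$

*Proof.* Let
$$d(\xi)=\sum_{|m|\le n}e^{\mathrm im\xi}=\frac{\sin((n+\frac12)\xi)}{\sin(\xi/2)},\qquad \delta=\frac\pi{4n+2},$$
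and let $\rho$ be proportional to $A(\xi)=d(\xi-\delta)^4+d(\xi+\delta)^4$.

Take $|\xi|\le\pi$. The two sine numerators differ in phase by $\pi/2$, so their fourth powers sum to at least $\frac12$. Hence
$$A(\xi)\ge8(|\xi|+\delta)^{-4}\ge8n^4(1+n|\xi|)^{-4}.$$
The sequence $m^j1_{|m|\le n}$ has total variation at most $4n^j$. Summation by parts gives $|d^{(j)}(\xi)|\le n^j\min(2n+1,\,2\pi/|\xi|)$. By Leibniz's rule and $\delta\le1/n$,
$$|A^{(j)}(\xi)|\le C(4n)^jn^4(1+n|\xi|)^{-4}.$$
These two estimates give the derivative bound. They also show that $\rho(\xi)\le Cn(1+n|\xi|)^{-4}$, whence $1-\hat\rho(1)\le\frac12\int_{-\pi}^{\pi}\xi^2\rho\le C/n^2$. ∎

### 2.4 The Random Scenario

Suppose for now that $T=2^J$ with $J$ large. Set
$$h=(10C_1J)^{-1/2},\qquad n=\lceil\sqrt J\rceil,\qquad\varepsilon=\frac h{20C_2n},$$
and take $\rho$ from Lemma 2.6. Then
$$\varepsilon\ge c/J,\qquad\hat\rho(1)^J\ge c,\qquad4n\varepsilon<h/2.\tag{2.6}$$

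Given weights $\mu_a(u,s)=\sum_{j,l\ge0}\mu_{a,jl}u^js^l$ from Lemma 2.5, define
$$\phi_a(\xi,\xi')=\sum_{j,l\ge0}\mu_{a,jl}(-\varepsilon)^{j+l}\rho^{(j)}(\xi)\rho^{(l)}(\xi').$$

**Lemma 2.7.** *The functions $\phi_a$ form a probability density for a triple $(a,\xi,\xi')$. For integers $|m|,|m'|\le4n$,*
$$\iint\phi_a(\xi,\xi')e^{\mathrm im\xi+\mathrm im'\xi'}d\xi\,d\xi'=\mu_a(\mathrm i\varepsilon m,\mathrm i\varepsilon m')\,\hat\rho(m)\hat\rho(m').\tag{2.7}$$
*For all other integers $m,m'$ the integral is zero.*

*Proof.* The coefficients are real, and Cauchy's estimate gives $|\mu_{a,jl}|\le3\mu_{a,00}(2/h)^{j+l}$. By Lemma 2.6, the $(j,l)$ term of $\phi_a$ is at most $3\cdot10^{-j-l}$ times the $(0,0)$ term in absolute value. Since $3((10/9)^2-1)<1$, the series converges uniformly and $\phi_a\ge0$.

Termwise integration by parts gives the Fourier coefficients. The total mass is $\sum_a\mu_a(0,0)$, which is $1$ by the first coordinate of (2.5). ∎

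Identify the rounds with the leaves of a binary tree of depth $J$, ordered from left to right. The children of $v$ are $v0$ and $v1$. Each node receives a curve $\omega_v$ and an angle $b_v$. At the root,
$$\omega_\varnothing(\tau)=\tfrac1{10}\sin\tau,\qquad b_\varnothing=0.$$
At a node $v$ of depth $d<J$, apply Lemma 2.5 to $\omega_v$ with $r=\frac1{10}+\frac d{10J}$. Using fresh randomness, draw $(a,\xi,\xi')$ from the density in Lemma 2.7. Then set
$$\omega_{v0}=\omega_v,\qquad\omega_{v1}=\zeta_a,\qquad b_{v0}=b_v+\xi,\qquad b_{v1}=b_v+\xi'.$$
Since $C_1h^2=1/(10J)$, the construction is well defined and every curve lies in $\Omega_{1/5}$. Only finitely many curves can occur, so no measurable selection is needed.

At a leaf $t$, define
$$x_t=\omega_t(0),\qquad q_t(\sigma)=\tfrac12\operatorname{Im}\big(e^{\mathrm ib_t}\chi_\sigma(\omega_t,\mathrm i\varepsilon)\big).\tag{2.8}$$
We have $|x_t|\le\sqrt2/5<1/3$, and $|\chi_\sigma(\omega_t,\mathrm i\varepsilon)|\le2$ for large $J$. So (2.8) is a scenario.

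### 2.5 Proof of Theorem 1.2

Fix real numbers $\theta_t$ and frequencies $m_t\in\{-1,0,1\}$ for $t\le T$. Let $m_v$ be the sum of $m_t$ over the leaves of the subtree at $v$. Define
$$\varrho_v=\prod_{v'\text{ strictly below }v}\hat\rho(m_{v'}),\qquad \mathsf M_v=\prod_{t\text{ a leaf of the subtree at }v}e^{\mathrm im_t(b_t-b_v)}K_{\mathrm i\varepsilon m_t,\ \theta_t\mathrm{ev}_0}(\omega_t).$$
Note that $\varrho_v$ does not depend on $(\theta_t)$.

**Lemma 2.8.** *For each node $v$ there is a deterministic functional $\Lambda_v$ such that*
$$\mathbb E[\mathsf M_v\mid\omega_v]=\varrho_v\,K_{\mathrm i\varepsilon m_v,\Lambda_v}(\omega_v).$$
*If every $\theta_t$ equals $1$, one can take $\Lambda_v=\mathrm{ev}_0$.*

*Proof.* We induct from the leaves, where the claim holds by definition. At an internal node,
$$\mathsf M_v=e^{\mathrm im_{v0}\xi+\mathrm im_{v1}\xi'}\,\mathsf M_{v0}\mathsf M_{v1}.$$
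Given $\omega_v$ and $(a,\xi,\xi')$, the two matrices on the right are independent. The law of each depends only on the curve at the corresponding child.

If $|m_{v0}|>4n$ or $|m_{v1}|>4n$, then the expectation vanishes by Lemma 2.7. So does $\varrho_v$, and we take $\Lambda_v=\mathrm{ev}_0$.

Otherwise put $u=\mathrm i\varepsilon m_{v0}$ and $s=\mathrm i\varepsilon m_{v1}$. By (2.6), both have modulus below $h/2$. The inductive hypothesis and (2.7) give
$$\mathbb E[\mathsf M_v\mid\omega_v]=\varrho_v\,K_{u,\Lambda_{v0}}(\omega_v)\sum_a\mu_a(u,s)K_{s,\Lambda_{v1}}(\zeta_a).$$
By (2.5) and Lemma 2.3, the sum equals $K_{s,\Lambda'}(\omega_v^u)$. The functional $\Lambda'$ is deterministic because $\lambda$ depends only on $h$. Lemma 2.2 now completes the induction. Both lemmas preserve $\mathrm{ev}_0$, which proves the last assertion. ∎

*Proof of Theorem 1.2.* Use the rewards (2.1) with the random scenario (2.8). By conditioning on its internal randomness, we may assume that the algorithm is deterministic.

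*The law of the observations.* Since $\omega_t$ has real coefficients and $\chi_\sigma(\omega_t,0)=1$,
$$\frac{1+zq_t(\sigma)}2=\sum_{m=-1}^1\gamma(z,m)\,e^{\mathrm imb_t}\chi_\sigma(\omega_t,\mathrm i\varepsilon m),\qquad\gamma(z,0)=\frac12,\quad\gamma(z,\pm1)=\pm\frac z{8\mathrm i}.$$
Insert this expansion in (2.2) and apply (2.3). The probability of observing $(z_t,\ell_t)_{t\le T}$ is
$$3^{-T}\sum_{m\in\{-1,0,1\}^T}\Big(\prod_t\gamma(z_t,m_t)\Big)\,(\tfrac12,\tfrac12)\,\mathbb E[\mathsf M_\varnothing]\,\mathbf 1.$$
By Lemma 2.8 and (2.4), we have $(\frac12,\frac12)\,\mathbb E[\mathsf M_\varnothing]\,\mathbf 1=\varrho_\varnothing$. The probability thus does not depend on $(\theta_t)$, so it is the same for every algorithm.

*The means of the tracks.* Apply Lemma 2.8 with every $\theta$ equal to $1$, with $m_t=1$ in a single round $t$, and with all other frequencies zero. Since $K_{0,\mathrm{ev}_0}=I$, this gives
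$$\mathbb E\big[e^{\mathrm ib_t}\chi_\sigma(\omega_t,\mathrm i\varepsilon)\big]=\hat\rho(1)^J\Big(1+\frac{\sigma\,\mathrm i}{10}\sinh\varepsilon\Big).$$
The magnitude in (2.1) is independent of the sign and has mean $\frac13$. So in every round the reward on track $\sigma$ has mean $\frac12+\sigma G$, where by (2.6)
$$G=\tfrac1{60}\hat\rho(1)^J\sinh\varepsilon\ge c/J.$$

*Conclusion.* The leftmost leaf inherits the root curve, so $x_1=0$ and $D_1$ is a fair sign. The pair $(L_1,D_1)$ is independent of the rewards along the two tracks. Hence $\pi_1$ collects the rewards of an independent, uniformly random track and has mean reward $\frac12$ in each round. Following $\pi_1$ is itself an algorithm, so every algorithm has this mean reward. This proves the first assertion.

With probability $\frac23$ we have $L_1(+1)\in\{1,2\}$, and then one of $\pi_1,\pi_2$ follows track $+1$. Otherwise one of them follows track $-1$. Therefore
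$$\mathbb E\max\{V(\pi_1),V(\pi_2)\}\ge\frac T2+\frac{TG}3.$$

For general $T$, take $J=\lceil\log_2T\rceil$ and keep the first $T$ rounds. Any algorithm extends to $2^J$ rounds, and the means above are the same in every round. So both assertions still hold. ∎

## 3 An Optimal Algorithm

We now prove Theorem 1.3. Apart from the problem formulation, the notation of this section is independent of Section 2.

A *configuration* is a pair consisting of a policy and one of its states. Let $W\le kS$ be the number of configurations. Starting from a configuration at a given time determines a trajectory, and the algorithm can follow this trajectory using bandit feedback.

### 3.1 Reduction to Two Time Scales

We may assume that $T$ is large. Let $J$ be the largest power of two with $2^J\le\sqrt T$, so that $J\asymp\log T$. Ignoring at most $\sqrt T$ final rounds, we may assume that $2^J$ divides $T$.

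For an interval $I$ of rounds, let $M(I)$ be the largest average reward on $I$ among the trajectories started at its first round. For $j\le J$, let $M_j$ be the mean of $M(I)$ over the partition of time into consecutive intervals of length $2^j$. Restricting the best policy to each interval shows that
$$M_j\ge M_*:=\max_{\pi\in\Pi} V(\pi)/T.$$

**Proposition 3.1.** *For each $1\le j\le J/2$, there is an algorithm $\mathcal A_j$ whose expected average reward is at least*
$$\frac32M_{2j}-\frac12M_j-\frac{256\log W+7}j.$$

*Proof of Theorem 1.3.* Write $J=2^{d+1}$. Choose $i\in\{0,\dots,d\}$ with probability proportional to $3^i$, and run $\mathcal A_{2^i}$.

Put $a_i=M_{2^i}-M_*\in[0,1]$. The regret per round of $\mathcal A_{2^i}$ is at most $\frac12a_i-\frac32a_{i+1}+C2^{-i}\log(2W)$. The first two terms telescope:
$$\sum_{i=0}^d3^i\Big(\frac12a_i-\frac32a_{i+1}\Big)=\frac12\big(a_0-3^{d+1}a_{d+1}\big)\le\frac12.$$
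The normalizing constant is at least $3^d$. So the regret per round is at most
$$3^{-d}\Big(\frac12+C(3/2)^d\log(2W)\Big)\le\frac{C\log(2W)}J.\qquad∎$$

### 3.2 The Recursive Algorithm

Fix $j$ and set $\eta=1/48$. Divide time into *cells* of $2^j$ rounds, and group the cells into *epochs* of $2^j$ cells. A *window of level $l$* consists of $2^l$ consecutive cells. For $l\geq1$, the halves of a window $I$ are denoted $I_0$ and $I_1$.

The *trend* $z$ of a window is the average reward received on its second half minus that received on its first half. For a single cell we set $z=0$.

> **Algorithm 1: $\mathsf{Run}(I)$**
>
> 1. If $I$ is a single cell, choose a uniformly random configuration, follow it through $I$, and return.
> 2. Call $\mathsf{Run}(I_0)$, and let $z$ be the trend of $I_0$.
> 3. With probability $(1+\eta z)/2$, *keep*: follow the current trajectory through $I_1$.
> 4. Otherwise *reject*: call $\mathsf{Run}(I_1)$.

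In each epoch, $\mathcal A_j$ draws $l$ uniformly from $\{0,\dots,j-1\}$ and an offset uniformly from $\{0,\dots,2^l-1\}$. It calls $\mathsf{Run}$ on every level-$l$ window inside the epoch whose first cell is congruent to the offset modulo $2^l$. It plays arbitrarily on the remaining cells.

### 3.3 Analysis of Algorithm 1

Fix an epoch, and call its best trajectory the *reference*. For the analysis only, repeat the epoch periodically. At the end of each period, every trajectory is reset to the initial configuration of the reference. The reference is then periodic, and runs contained in one period are unchanged. All expectations below include a starting cell chosen uniformly modulo the period.

Define the *loss* on a cell $I$ as $M(I)$ minus the average reward received there. Since $\mathsf{Run}$ restarts only between cells, every loss lies in $[0,1]$. For a window $I$, let $U(I)$ and $\ell(I)$ be the averages over its cells of $M$ and of the loss. Let $A$ be the average loss of the reference, and let $R_l$ be the expected average loss of a level-$l$ run.

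**Lemma 3.2.** *We have*
$$\frac1j\sum_{l=0}^{j-1}R_l\le\frac32A+\frac{256\log W+6}j.$$

*Proof.* Let $P_I$ be the law of all the random choices made by $\mathsf{Run}(I)$. We compare it with a law $Q_I$ under which the run always ends on the reference. On a single cell, $Q_I$ chooses the configuration of the reference. On a longer window, it takes one of two branches with equal probability:

- sample from $Q_{I_0}$, then keep;
- sample from $P_{I_0}$, reject, then sample from $Q_{I_1}$.

Write $P_l$ and $Q_l$ for these laws on a uniformly placed window of level $l$.

*Relative entropy.* Let $\mathrm{KL}_l$ be the mean of $\mathrm{KL}(Q_I\|P_I)$ at level $l$. Then $\mathrm{KL}_0=\log W$, and the chain rule gives
$$\mathrm{KL}_{l+1}=\mathrm{KL}_l-\tfrac12\mathbb E_{Q_l}\log(1+\eta z)-\tfrac12\mathbb E_{P_l}\log(1-\eta z).$$
We have $\mathrm{KL}_{j+1}\ge0$, and $\log(1+v)\ge v-v^2$ for $|v|\le\frac12$. Therefore
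$$\eta\sum_{l=1}^j\big(\mathbb E_{Q_l}z-\mathbb E_{P_l}z\big)\le2\log W+\eta^2\sum_{l=1}^j\big(\mathbb E_{Q_l}z^2+\mathbb E_{P_l}z^2\big).\tag{3.1}$$

*First moments.* On a window of level $l\ge1$,
$$z=\Delta_l+\ell(I_0)-\ell(I_1),\qquad\Delta_l:=U(I_1)-U(I_0).$$
Both halves are uniformly placed, so $\mathbb E\Delta_l=0$. Let $\widetilde R_l=\mathbb E_{Q_l}\ell(I)$. Averaging over the two branches of $Q_l$ gives
$$\mathbb E_{Q_l}z=\tfrac12(\widetilde R_{l-1}-A)+\tfrac12(R_{l-1}-\widetilde R_{l-1})=\tfrac12(R_{l-1}-A),$$
and likewise
$$\widetilde R_l=\tfrac12\widetilde R_{l-1}+\tfrac14(R_{l-1}+A).\tag{3.2}$$
Under $P_l$, the first half is a run of level $l-1$. Since $\ell(I_0)+\ell(I_1)=2\ell(I)$, it follows that $\mathbb E_{P_l}z=2(R_{l-1}-R_l)$.

Put $\Sigma=\sum_{l=0}^{j-1}R_l$. The left side of (3.1) is then at least $\frac\eta2(\Sigma-jA)-2\eta$.

*Second moments.* Because losses lie in $[0,1]$,
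$$z^2\le2\Delta_l^2+2\big(\ell(I_0)+\ell(I_1)\big)=2\Delta_l^2+4\ell(I).$$
Also
$$\tfrac14\Delta_l^2=\tfrac12\big(U(I_0)^2+U(I_1)^2\big)-U(I)^2.$$
The expectations of the right side telescope over $l$. Their sum is at most the variance of a $[0,1]$-valued random variable, so $\sum_l\mathbb E\Delta_l^2\le1$.

Next, $\sum_{l=1}^jR_l\le\Sigma+1$. Summing (3.2) gives $\sum_{l=1}^j\widetilde R_l\le1+\frac12(\Sigma+jA)$. So the last sum in (3.1) is at most $12+6\Sigma+2jA$.

Substituting these bounds and $\eta=1/48$ into (3.1), we obtain
$$\tfrac34\Sigma\le\tfrac{13}{12}jA+192\log W+\tfrac92.$$
The lemma follows because $\frac{13}9<\frac32$. ∎

*Proof of Proposition 3.1.* For a given level $l$ and offset, consider all the windows with that offset that start in the epoch. They tile one period, and averaging over the offset makes their positions uniform. Running all of them in the periodic model would give expected average reward $U(\text{epoch})-R_l$.

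At most one of these windows extends beyond the epoch. Omitting it lowers the average reward by at most $2^{l-j}$, whose mean over $l$ is at most $1/j$. By Lemma 3.2, the expected average reward of $\mathcal A_j$ in the epoch is at least
$$U(\text{epoch})-\frac32A-\frac{256\log W+7}j.$$
Averaged over epochs, $U(\text{epoch})$ becomes $M_j$ and $A$ becomes $M_j-M_{2j}$. This proves the proposition. ∎
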